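\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\Var}{Var}

\title{Last-Iterate Generalization of Straight-Through Estimators\\ for Two-Layer Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

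\begin{document}
\maketitle

\begin{abstract}
We bound the test error of the last network produced by identity straight-through (STE) training of a two-layer binary-activation model. Ying (2026) bounded a latent risk of the averaged weights and, for separable data, the error of a random iterate. Neither result controls the last network. Suppose that some linear predictor of normalized squared norm at most $M$ has hinge risk at most $L\le1/2$. We prove that after one pass over $n$ examples, with any constant step size, the last network has expected misclassification error at most
\[
L+O\Big(\sqrt{LB\log(e+Ln/M)}+B\Big),\qquad B=\frac{M\sqrt{M+Ln}}{n},
\]
and that the error can be $L+\Omega(B)$. For data of radius $R$ and margin $\gamma$, the exact one-pass rate is therefore $R^3/(\gamma^3n)$. After $T$ steps with replacement the error is at most $2R^2/(\gamma^2n)+R^3/(\gamma^3T)$. For large samples, order $R/\gamma$ passes are necessary and sufficient to reach the minimax rate. The upper bound rests on an exact representation of the last iterate through a randomly stopped run. We also improve the known stability bound and gain a factor $\sqrt n$ in the latent generalization bound. All results apply to the classical perceptron.
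\end{abstract}

\section{Introduction}
Neural networks with low-precision activations need less memory and less arithmetic than their full-precision counterparts. They are harder to train, because a quantized activation has zero derivative almost everywhere. The straight-through estimator (STE) \cite{bengio2013} keeps the quantizer in the forward pass and substitutes a surrogate derivative in the backward pass. It is the standard training method for binary networks \cite{courbariaux2016}.

Much of the theory of STE concerns optimization. Yin et al.\ \cite{yin2019} and Long, Yin, and Xin \cite{long2021} analyzed population dynamics. Jeong, Xin, and Yin \cite{jeong2026} studied the recovery of planted weights from Gaussian samples, and Eamaz \cite{eamaz2026} described the long-run training loss. Statistical learning theory asks a further question: how often does the trained network misclassify a new example?

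Ying \cite{ying2026} addressed this question for a two-layer network with binary activations, the hinge loss and the identity surrogate. From zero initialization, and with a saturated output layer, the weights are determined by one latent vector. This vector follows the perceptron rule, which is stochastic subgradient descent on $(-yu^\top x)_+$. Ying proved on-average stability and deduced an $O(n^{-1/2})$ bound on the latent risk of the averaged weights after $n^2$ steps. For data with radius $R$ and margin $\gamma$, the same paper bounds the error of a random one-pass iterate by $R^2/(\gamma^2n)$.

These results leave two gaps. First, the latent risk does not control classification. A constant step size only rescales the trajectory, so the latent risk can be made arbitrarily small without changing any prediction. Indeed, the averaged weights can have constant test error on separable data (Appendix~\ref{app:average}). Second, the classification bound needs separability and, as noted in \cite[Remark~6.3]{ying2026}, does not cover the network that is in memory when training ends.

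In this paper we bound the misclassification error of that network, without separability, averaging or step-size tuning. The main observation is that the data randomize the stopping time. Once the sequence of updates is given, the waiting times between them are independent geometric variables. After about $K$ updates in $n$ steps, the elapsed time is uncertain by at least about $n/\sqrt K$. The last iterate therefore behaves like an iterate drawn from a window of that length. We make this exact and combine it with a mistake bound for short windows.

To state the contributions, let $L$ bound the hinge risk of a linear comparator and let $M$ bound its normalized squared norm (Assumption~\ref{ass:comp}). Separable data have $L=0$ and $M=R^2/\gamma^2$. Put
\begin{equation}\label{eq:B}
B_T=\frac{M\sqrt{M+LT}}{T},\qquad \ell_T=\log\Big(e+\frac{LT}{M}\Big).
\end{equation}
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, bounds the expected error of the last one-pass network by $L+O(\sqrt{LB_n\ell_n}+B_n)$. The coefficient of $L$ is one. Theorem~\ref{thm:lower} gives the lower bound $L+cB_n$. The two bounds have the same order unless $M^{3/2}<Ln<M^3$, and in that range their ratio is $O(\sqrt{\log M})$.

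\item For separable data, the last one-pass network has error at most $R^3/(\gamma^3n)$, and the exponent $3$ is sharp. After $T$ steps with replacement its error is at most
\[
\frac{2R^2}{\gamma^2n}+\frac{R^3}{\gamma^3T},
\]
and both terms are necessary (Theorems~\ref{thm:sep} and~\ref{thm:lower}). Thus the trained network itself attains the minimax rate after $R/\gamma$ passes.

\item We bound stability by the expected number of updates. This removes the factor $e^{T/(2n^2)}$ from the stability theorem of \cite{ying2026} and covers the zero-one loss (Theorem~\ref{thm:stab}). The latent generalization bound improves by a further factor $\sqrt n$ (Corollary~\ref{cor:gen}). These arguments are elementary.
\end{enumerate}

\subsection{Further discussion of related work}
\paragraph{Generalization of the perceptron.}
The perceptron has classical mistake bounds under a margin \cite{novikoff1962} and in terms of the hinge loss \cite{freund1999,gentile2003}. They yield risk bounds by voting, by drawing a random iterate, or by selecting an iterate from the data \cite{littlestone1989,freund1999,cesa2004}. For separable data, the perceptron that cycles through the sample until it makes no mistake has the optimal rate, both in expectation \cite{vapnik1974,freund1999} and with high probability \cite{hanneke2021}. This is the closest result on a final iterate. It needs zero training error, which the mistake bound guarantees only after $R^2/\gamma^2$ passes. We know of no earlier sharp rate at a prescribed stopping time, and of no distribution-free bound of our kind for the last iterate on nonseparable data.

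\paragraph{Last iterates of stochastic gradient methods.}
Last-iterate bounds are known for Lipschitz convex losses \cite{zhang2004,shamir2013,constant2026} and for smooth losses under interpolation \cite{attia2025,schliserman2026}. They control the loss being minimized, and so give classification guarantees for other update rules, such as SGD on the linear hinge loss with a tuned step size. For STE they could only control the latent risk. We do use the device of Zhang \cite{zhang2004} and Shamir and Zhang \cite{shamir2013} of taking an earlier iterate as the comparator.

\paragraph{Hitting times of Markov chains.}
Norris, Peres, and Zhai \cite{norris2017} showed that a reversible chain on $k$ states visits a new state at time $t$ with probability $O(k^{3/2}/t)$, and that this order is attained. Their proof conditions on a path and applies an inequality of Nazarov for geometric sums. Our separable upper bound is a short application of the same idea, and our lower bounds realize a version of their pure-birth example inside the perceptron. Without separability the number of updates grows linearly in time and that argument becomes vacuous. Lemmas~\ref{lem:restart} and~\ref{lem:window} handle this case.

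\paragraph{Algorithmic stability.}
The analysis of \cite{ying2026} specializes the on-average framework of Lei and Ying \cite{lei2020}, which builds on \cite{bousquet2002,hardt2016}. Sharp uniform stability bounds for general nonsmooth convex losses are in \cite{bassily2020}. We use instead a replace-one version of the leave-one-out argument of Vapnik and Chervonenkis \cite{vapnik1974}: an example that never causes an update has no influence on the output.

\section{The two-layer model and its latent recursion}\label{sec:model}
Examples $z=(x,y)\in\R^d\times\{-1,+1\}$ satisfy $\norm x\le R$, where $\norm\cdot$ is the Euclidean norm. The network is
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\1_{\{w_j^\top x>0\}},
\]
with fixed signs $a_j\in\{-1,+1\}$. Given an example $(x_t,y_t)$ and a step size $\eta_t>0$, identity STE for the loss $(\rho-yf_W(x))_+$, $\rho>0$, sets
\begin{equation}\label{eq:ste}
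w_{j,t+1}=w_{j,t}+\eta_t\beta_t\frac{a_j}{\sqrt m}y_tx_t,
\qquad \beta_t=\1_{\{y_tf_{W_t}(x_t)<\rho\}}.
\end{equation}
Step $t$ is an \emph{update} if $\beta_t=1$, and $N_t=\beta_1+\dots+\beta_t$. As in \cite{ying2026}, we assume throughout that $W_1=0$ and that the output layer is \emph{saturated}: each sign occurs at least $\rho\sqrt m$ times among the $a_j$. The following reduction is from \cite{ying2026}; see also \cite{long2021}.

\begin{proposition}[Latent recursion]\label{prop:red}
We have $w_{j,t}=a_ju_t/\sqrt m$, where $u_1=0$ and
\begin{equation}\label{eq:u}
u_{t+1}=u_t+\eta_t\beta_ty_tx_t,\qquad \beta_t=\1_{\{y_tu_t^\top x_t\le0\}}.
\end{equation}
Moreover, $yf_{W_t}(x)\le0$ if and only if $yu_t^\top x\le0$. The map $u_t\mapsto W_t$ is a linear isometry for the Frobenius norm.
\end{proposition}

\begin{proof}
The form of $w_{j,t}$ follows from \eqref{eq:ste} by induction, and the isometry from $\sum_ja_j^2=m$. If $yu_t^\top x>0$, the active neurons are those with $a_j=y$, so $yf_{W_t}(x)\ge\rho$ by saturation. Otherwise no neuron with $a_j=y$ is active, and $yf_{W_t}(x)\le0$.
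\end{proof}

The test error of $W_t$ is thus $\cR(u_t)$, where $\cR(u)=\Pr\{yu^\top x\le0\}$. We write $\cR_S$ for the error on an i.i.d.\ sample $S=(z_1,\dots,z_n)$. \emph{One-pass} training uses $z_t$ at step $t\le n$. Training \emph{with replacement} uses $z_{I_t}$ at step $t\le T$, where the $I_t$ are independent and uniform on $\{1,\dots,n\}$.

\begin{assumption}[Hinge comparator]\label{ass:comp}
For given $M\ge1$ and $L\ge0$, there is $v\in\R^d$ with
\[
\norm v^2\le M,\qquad \E\,(1-yv^\top x/R)_+\le L.
\]
\end{assumption}

The data are \emph{separable with margin $\gamma$} if $yu_\star^\top x\ge\gamma$ almost surely for a unit vector $u_\star$. This is the case $L=0$, $M=R^2/\gamma^2$, with $v=Ru_\star/\gamma$.

Outside Section~\ref{sec:stab} the step size is a constant $\eta$. With $\xi_t=y_tx_t/R$ and $X_t=u_{t+1}/(\eta R)$, the recursion becomes
\begin{equation}\label{eq:X}
X_t=X_{t-1}+\beta_t\xi_t,\qquad \beta_t=\1_{\{\ip{X_{t-1}}{\xi_t}\le0\}},\qquad\norm{\xi_t}\le1.
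\end{equation}
We study \eqref{eq:X} for an infinite i.i.d.\ sequence $(\xi_t)$. In one-pass training, $\E\cR(u_{n+1})=\E\beta_{n+1}$. In training with replacement, the examples are i.i.d.\ from the empirical distribution once $S$ is given, and $\E[\cR_S(u_{T+1})\mid S]=\E[\beta_{T+1}\mid S]$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

\begin{lemma}[Classical mistake bounds]\label{lem:classic}
Under Assumption~\ref{ass:comp}, let $Z_t=\sum_{i\le t}(1-\ip v{\xi_i})_+$. Then $\E Z_t\le Lt$ and $\Var Z_t\le2\sqrt M\,Lt$. For every starting point $X_0$ and all $s\le t$,
\begin{equation}\label{eq:count}
N_t-N_s\le Z_t-Z_s+\ip v{X_t-X_s}.
\end{equation}
If $X_0=0$, then $\norm{X_t}^2\le N_t$, $N_t\le Z_t+\sqrt{MN_t}$ and $N_t\le M+2Z_t$.
\end{lemma}

\begin{proof}
The summands of $Z_t$ are independent, lie in $[0,2\sqrt M]$ and have mean at most $L$. Summing $\beta_i\le(1-\ip v{\xi_i})_++\beta_i\ip v{\xi_i}$ gives \eqref{eq:count}. Each update increases $\norm{X_t}^2$ by at most one. The last two claims follow from \eqref{eq:count} and $\sqrt{MN_t}\le(M+N_t)/2$.
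\end{proof}

\section{An exact random-stopping representation}\label{sec:rep}
Let $p(X)=\Pr\{\ip X\xi\le0\}$. Let $\tau_k$ be the time of the $k$th update, with $\tau_0=0$, and put
\[
V_k=X_{\tau_k},\qquad G_k=\tau_k-\tau_{k-1},\qquad p_k=p(V_{k-1}).
\]
If $p_k=0$, we set $G_k=\tau_k=\infty$ and $V_k=V_{k-1}$. A geometric variable with parameter $p>0$ takes the value $s\ge1$ with probability $p(1-p)^{s-1}$. Finally, let $e_t(X)$ be the probability that the recursion \eqref{eq:X} started at $X$ updates at step $t$.

\begin{proposition}[Random-stopping representation]\label{prop:rep}
Given $V_0,\dots,V_k$, the variables $G_1,\dots,G_k$ are independent and geometric with parameters $p_1,\dots,p_k$.

Suppose further that $p>0$ everywhere. Let $\kappa\ge1$ be a bounded stopping time of $(V_k)$, let $\cH$ be the $\sigma$-field generated by $(\kappa,V_0,\dots,V_\kappa)$, and put $g_k(s)=\Pr\{\tau_k=s\mid\cH\}$ for $k\le\kappa$. Then $g_k$ is the convolution of the geometric laws with parameters $p_1,\dots,p_k$, and
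\begin{equation}\label{eq:rep}
\E\beta_T=\E\sum_{k=1}^{\kappa}g_k(T)+\E\sum_{s=1}^{T-1}g_\kappa(s)\,e_{T-s}(V_\kappa).
\end{equation}
\end{proposition}

\begin{proof}
For a Borel set $A$,
\[
\Pr\{G_1=s,\ V_1-V_0\in A\}=(1-p_1)^{s-1}\Pr\{\xi\in A,\ \ip{V_0}\xi\le0\}.
\]
So $G_1$ is geometric and independent of $V_1$. The examples after a finite stopping time are again i.i.d.\ and independent of the past. Iterating at $\tau_1,\tau_2,\dots$ proves the first claim. It also identifies $g_k$, since $\{\kappa=j\}$ is determined by $V_0,\dots,V_j$.

On $\{\tau_\kappa\ge T\}$ we have $\beta_T=\sum_{k=1}^\kappa\1_{\{\tau_k=T\}}$, and on $\{\tau_\kappa<T\}$ this sum is zero. The time $\tau_\kappa$ is a stopping time of $(\xi_t)$. Hence, on $\{\tau_\kappa<T\}$, the conditional mean of $\beta_T$ given the examples up to $\tau_\kappa$ is $e_{T-\tau_\kappa}(V_\kappa)$. Conditioning on $\cH$ gives \eqref{eq:rep}.
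\end{proof}

The second term of \eqref{eq:rep} is the error of a fresh run from $V_\kappa$, stopped at a random time. We will choose $\kappa$ so that this time is spread out and the first term is negligible.

\begin{lemma}[Sums of geometric variables]\label{lem:geom}
Let $g$, $\mu$ and $\nu$ be the mass function, mean and variance of a sum of $k$ independent geometric variables with parameters $p_i\in(0,1]$.
\begin{enumerate}
\item[(a)] $g(r)\ge\min\{g(s),g(s')\}$ whenever $s\le r\le s'$.
\item[(b)] $\nu\ge(\mu-k)^2/k$ and $\max_sg(s)\le\sqrt{2/\nu}$.
\item[(c)] $g(t)\le\frac12\sqrt{k/(t(t-k))}$ for $t>k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Geometric laws are log-concave, and convolution preserves log-concavity \cite{keilson1971}. This gives (a). Part (c) is Nazarov's inequality \cite[Lemma~3.3]{norris2017}, with each variable shifted by one.

For (b), the $i$th variance is $\nu_i=(1-p_i)/p_i^2\ge(1/p_i-1)^2$, so the first inequality follows from Cauchy--Schwarz. If some $\nu_i\ge\nu/2$, then $\max g\le p_i\le\nu_i^{-1/2}\le\sqrt{2/\nu}$. Otherwise put $\omega=4\sin^2(\theta/2)$. The characteristic function of the sum at $\theta$ has modulus $\prod_i(1+\nu_i\omega)^{-1/2}$, and $1+\nu_i\omega\ge(1+\nu\omega/2)^{2\nu_i/\nu}$ by concavity of the logarithm. Fourier inversion gives
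\[
\max g\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+2\nu\sin^2(\theta/2)}=\frac1{\sqrt{1+2\nu}}.\qedhere
\]
\end{proof}

\begin{lemma}[Choice of the restart]\label{lem:restart}
Suppose that Assumption~\ref{ass:comp} holds with $L<2/3$, that $X_0=0$, that $p>0$ everywhere and that $T\ge10^5M$. Put $K=M+LT$, $\mu_k=\sum_{i\le k}1/p_i$, $\nu_k=\sum_{i\le k}(1-p_i)/p_i^2$ and
\[
\kappa=\min\Big\{k\ge1:\ \mu_k\ge\frac T4\ \text{ or }\ \nu_k\ge\frac{T^2}{10^4K}\Big\},
\qquad g^*=\max_sg_\kappa(s).
\]
Then:
\begin{enumerate}
\item[(i)] $\E\kappa\le3K$ and $\E g^*\le C\sqrt K/T$.
\item[(ii)] $g_k(s)\le1/(TK)$ for $0\le k<\kappa$ and $s\ge T/2$.
\item[(iii)] For $\lambda>1/T$, the set $\{s:g_\kappa(s)\ge\lambda\}$ is empty or has an element smaller than $T/2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mu_k\ge k$, the stopping time $\kappa$ is bounded. For $k<\kappa$, the law $g_k$ has mean below $T/4$ and standard deviation at most $T/(100\sqrt K)$. With $T'=\lfloor0.27T\rfloor$, Chebyshev's inequality gives
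\begin{equation}\label{eq:cheb}
\Pr\{\tau_k\le T'\mid\cH\}\ge\frac34,\qquad
\Pr\{\tau_k\ge3T/8\mid\cH\}\le\frac{64}{10^4K}\qquad(k<\kappa).
\end{equation}

(i) If $\tau_{\kappa-1}\le T'$, then $N_{T'}\ge\kappa-1$. By \eqref{eq:cheb}, for every real $s$,
\begin{equation}\label{eq:dom}
\Pr\{\kappa-1\ge s\}\le\tfrac43\Pr\{N_{T'}\ge s\}.
\end{equation}
Lemma~\ref{lem:classic} now gives $\E\kappa\le1+\frac43(M+2LT')\le3K$.

If $N_{T'}\ge T/5-1$, then $Z_{T'}\ge T/5-1-\sqrt{MT}\ge0.19T$, whereas $\E Z_{T'}\le0.18T$. Chebyshev's inequality and \eqref{eq:dom} yield $\Pr\{\kappa>T/5\}\le C\sqrt M/T$. On $\{\kappa\le T/5\}$, the definition of $\kappa$ and Lemma~\ref{lem:geom}(b) give
\[
\nu_\kappa\ge\min\Big\{\frac{T^2}{10^4K},\frac{(T/20)^2}{\kappa}\Big\},
\qquad\text{so}\qquad g^*\le\frac{C\sqrt{K+\kappa}}T.
\]
On the complement we use $g^*\le1$. Jensen's inequality completes the proof of (i).

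(ii) By the first part of \eqref{eq:cheb}, some $s_0\le T'$ has $g_k(s_0)\ge2/T$. The interval $[3T/8,T/2]$ contains at least $T/10$ integers. By the second part, one of them, say $r$, has $g_k(r)\le1/(TK)<g_k(s_0)$. Lemma~\ref{lem:geom}(a) forces $g_k(s)\le g_k(r)$ for every $s\ge r$.

(iii) Let $s$ be the least element of the set. Convolution with a geometric law satisfies
\[
g_\kappa(s)=(1-p_\kappa)\,g_\kappa(s-1)+p_\kappa\,g_{\kappa-1}(s-1).
\]
By minimality, $g_\kappa(s-1)<\lambda$. If $s\ge T/2+1$, then also $g_{\kappa-1}(s-1)<\lambda$ by (ii). This contradicts $g_\kappa(s)\ge\lambda$.
\end{proof}

\section{Algorithmic stability through the number of updates}\label{sec:stab}
This section treats training with replacement and arbitrary deterministic step sizes. Write
\[
H_T=\sum_{t=1}^T\eta_t,\qquad Q_T=\sum_{t=1}^T\eta_t^2,\qquad \bar u_T=\frac1{H_T}\sum_{t=1}^T\eta_tu_t.
\]
Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. The runs on $S$ and $S^{(i)}$ share the indices $I_t$. The on-average model stability \cite{lei2020} of an output $A$ is defined by
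\[
\epsilon_2(A)^2=\frac1n\sum_{i=1}^n\E\norm{A(S)-A(S^{(i)})}^2.
\]

\begin{theorem}[Stability of STE]\label{thm:stab}
Let $\cE_i$ be the event that the two sequences $(u_1,\dots,u_{T+1})$ obtained from $S$ and $S^{(i)}$ differ. Then
\begin{equation}\label{eq:tv}
\frac1n\sum_{i=1}^n\Pr(\cE_i)\le\pi_T:=\min\Big\{1,\frac{2\,\E N_T}n\Big\}.
\end{equation}
For $A=u_{T+1}$ and for $A=\bar u_T$, we have $\epsilon_2(A)\le2R\sqrt{\pi_TQ_T}$. For separable data and a constant step size, $\epsilon_2(A)\le\eta R(R/\gamma)^2\sqrt{8/n}$ for all $T$. The same bounds hold for the first-layer matrix.
\end{theorem}

\begin{proof}
At the step where the runs first separate, they start from the same state. So $I_t=i$ at that step, and at least one run updates. The pair $(S,S^{(i)})$ is exchangeable. Hence $\Pr(\cE_i)$ is at most twice the probability that the run on $S$ updates on index $i$ within $T$ steps. At most $N_T$ indices have this property, which proves \eqref{eq:tv}.

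By \eqref{eq:u}, $\norm{u_{t+1}}^2\le\norm{u_t}^2+\beta_t\eta_t^2R^2$. Both outputs therefore have norm at most $R\sqrt{Q_T}$, and $\norm{A(S)-A(S^{(i)})}^2\le4R^2Q_T\1_{\cE_i}$. In the separable case $N_T\le M=R^2/\gamma^2$, so $Q_T$ can be replaced by $\eta^2M$ and $\pi_T\le2M/n$. Proposition~\ref{prop:red} transfers the bounds to $W$.
\end{proof}

Let $\cF$ and $\cF_S$ be the population and empirical means of the latent loss $F_z(u)=(-yu^\top x)_+$. Note that $\min\cF=\cF(0)=0$.

\begin{corollary}[Generalization]\label{cor:gen}
For $A=u_{T+1}$ and for $A=\bar u_T$,
\[
\big|\E[\cR(A)-\cR_S(A)]\big|\le\frac{2\,\E N_T}n,\qquad
\big|\E[\cF(A)-\cF_S(A)]\big|\le2R^2\sqrt{\frac{Q_T}n}.
\]
Moreover, $\E\cF(\bar u_T)\le R^2Q_T/(2H_T)+2R^2\sqrt{Q_T/n}$.
\end{corollary}

\begin{proof}
The probability that $A(S^{(i)})$ misclassifies $z_i$ is $\E\cR(A)$. It differs by at most $\Pr(\cE_i)$ from the probability that $A(S)$ misclassifies $z_i$. Averaging over $i$ gives the first bound.

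The output lies in the ball of radius $R\sqrt{Q_T}$. On that ball, symmetrization and contraction \cite{mohri2018} bound each of $\E\sup(\cF-\cF_S)$ and $\E\sup(\cF_S-\cF)$ by $2R^2\sqrt{Q_T/n}$.

Finally, sum the inequalities $2\eta_tF_{z_{I_t}}(u_t)\le\norm{u_t}^2-\norm{u_{t+1}}^2+\eta_t^2R^2$. Taking expectations and using convexity gives $\E\cF_S(\bar u_T)\le R^2Q_T/(2H_T)$.
\end{proof}

\begin{remark}
Theorems~4.3 and~5.2 of \cite{ying2026} bound the stability by $\sqrt{5+4/n}\,e^{T/(2n^2)}R\sqrt{Q_T}$ and the latent generalization gap by $R$ times this quantity. The bounds above are smaller for every $n$, $T$ and schedule. With the parameters of \cite[Corollary~5.4]{ying2026}, the latent risk bound falls from $O(n^{-1/2})$ to $O(n^{-1})$. Both rates depend on the scale of the step size. The classification bounds below do not.
\end{remark}

\section{Last-iterate risk bounds without separability}\label{sec:main}
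To use \eqref{eq:rep}, we need to count updates in a short window late in a run. Restarting the classical bound at the beginning of the window would cost $\sqrt M\norm{X_t}$, and $\norm{X_t}$ can grow like $\sqrt{Lt}$. The next lemma reduces this dependence on the elapsed time to a logarithm.

\begin{lemma}[Updates in a window]\label{lem:window}
Suppose that Assumption~\ref{ass:comp} holds, and start \eqref{eq:X} at any fixed $X_0$. For integers $1\le r\le b$,
\[
\sum_{t=b-r+1}^be_t(X_0)\le Lr+12\sqrt{Mr\Psi}+6M,
\qquad \Psi=L\ell_b+\frac{\norm{X_0}^2}b.
\]
\end{lemma}

\begin{proof}
Put $\Phi(X)=\E_\xi(-\ip X\xi)_+$ and $\phi_t=\E\Phi(X_t)\ge0$. For $1\le j\le b$ define
\[
U_j=\E(N_b-N_{b-j}),\qquad D_j=\E\norm{X_b-X_{b-j}}^2,\qquad \bar\phi_j=\frac1j\sum_{i=1}^j\phi_{b-i}.
\]
We must bound $U_r$. By \eqref{eq:count},
\begin{equation}\label{eq:U}
U_j\le Lj+\sqrt{MD_j}.
\end{equation}
For any vector $Y$, expanding the square gives
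\[
\norm{X_{i+1}-Y}^2\le\norm{X_i-Y}^2-2(-\ip{X_i}{\xi_{i+1}})_++2(-\ip Y{\xi_{i+1}})_++\beta_{i+1}.
\]
If $Y$ is a function of $\xi_1,\dots,\xi_s$ and $t\ge s$, it follows that
\begin{equation}\label{eq:energy}
\E\norm{X_t-Y}^2+2\sum_{i=s}^{t-1}\phi_i\le\E\norm{X_s-Y}^2+2(t-s)\E\Phi(Y)+\E(N_t-N_s).
\end{equation}

We first bound the averages $\bar\phi_j$. Taking $s=b-j$, $t=b$ and $Y=X_s$ gives $D_j+2j\bar\phi_j\le2j\phi_{b-j}+U_j$. For $j\ge2$, substitute $\phi_{b-j}=j\bar\phi_j-(j-1)\bar\phi_{j-1}$ and use \eqref{eq:U}:
\begin{equation}\label{eq:step}
2j(j-1)(\bar\phi_{j-1}-\bar\phi_j)\le U_j-D_j\le Lj+M/4.
\end{equation}
Taking $s=0$, $t=b$ and $Y=0$ gives $\E\norm{X_b}^2+2b\bar\phi_b\le\norm{X_0}^2+U_b$. By \eqref{eq:count},
\[
U_b\le Lb+\sqrt M\,(\E\norm{X_b}+\norm{X_0})\le Lb+M/2+\E\norm{X_b}^2+\norm{X_0}^2.
\]
Hence $\bar\phi_b\le\norm{X_0}^2/b+L/2+M/(4b)$. Telescoping \eqref{eq:step} yields
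\[
\bar\phi_j\le\bar\phi_b+\frac L2\sum_{i=j}^{b-1}\frac1i+\frac M8\Big(\frac1j-\frac1b\Big)
\le\frac{\norm{X_0}^2}b+L+\frac L2\log\frac bj+\frac M{4j}.
\]
For $L>0$ we have $\log(b/j)=\log(Lb/M)+\log(M/(Lj))\le\ell_b+M/(Lj)$. Since $\Psi\ge L$, for all $L\ge0$ we obtain
\begin{equation}\label{eq:avg}
j\bar\phi_j\le2j\Psi+M\qquad(1\le j\le b).
\end{equation}

We next bound $D_r$. Suppose that $2r\le b$. By \eqref{eq:avg} at $2r$, some $j\in(r,2r]$ satisfies $r\phi_{b-j}\le4r\Psi+M$. Put $\Gamma=2j\phi_{b-j}+U_j$. By \eqref{eq:energy}, $\E\norm{X_t-X_{b-j}}^2\le\Gamma$ for $b-j\le t\le b$. In particular, $D_j\le\Gamma$ and $D_r\le4\Gamma$. Now \eqref{eq:U} gives $U_j\le2r\Psi+M/2+\Gamma/2$. Together with $2j\phi_{b-j}\le16r\Psi+4M$, this shows that $\Gamma\le36r\Psi+9M$.

If $2r>b$, put $\Gamma=\norm{X_0}^2+U_b$ instead. By \eqref{eq:energy} with $Y=0$, we have $\E\norm{X_t}^2\le\Gamma$ for $t\le b$, so $D_r,D_b\le4\Gamma$. Then \eqref{eq:U} gives $U_b\le Lb+2M+\Gamma/2$, and $\Gamma\le2b\Psi+4M\le4r\Psi+4M$.

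In both cases $D_r\le144r\Psi+36M$. Inserting this into \eqref{eq:U} proves the lemma.
\end{proof}

\begin{theorem}[Last-iterate oracle inequality]\label{thm:main}
Suppose that Assumption~\ref{ass:comp} holds with $L<2/3$. For every $n\ge1$ and every constant step size, the last network of one-pass STE satisfies
\[
\E\cR(u_{n+1})\le L+C\big(\sqrt{LB_n\ell_n}+B_n\big),
\]
where $B_n$ and $\ell_n$ are given by \eqref{eq:B} and $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $T=n+1$. Since $B_T\le B_n$ and $\ell_T\le2\ell_n$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\beta_T\le L+C\big(\sqrt{LB_T\ell_T}+B_T\big).
\end{equation}
We may assume that $T\ge10^5M$, because otherwise $B_T\ge10^{-5}$. We may also assume that $p>0$ everywhere. To see this, replace each $\xi_t$ by $0$ independently with probability $\delta$. Then $p\ge\delta$, the hinge risk is at most $L+\delta$, and $\E\beta_T$ changes by at most $T\delta$. The right side of \eqref{eq:goal} is continuous in $L$, so we can let $\delta\downarrow0$.

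Apply \eqref{eq:rep} with the stopping time of Lemma~\ref{lem:restart}, and note that $B_T=M\sqrt K/T$. By parts (i) and (ii) of that lemma,
\begin{equation}\label{eq:first}
\E\sum_{k=1}^\kappa g_k(T)\le\frac{\E\kappa}{TK}+\E g^*\le CB_T.
\end{equation}

For the second term, condition on $\cH$ and define
\[
\cJ_\lambda=\{1\le s<T:\ g_\kappa(s)\ge\lambda\},\qquad r_\lambda=|\cJ_\lambda|\qquad(\lambda>0).
\]
Then
\begin{equation}\label{eq:layers}
\sum_{s=1}^{T-1}g_\kappa(s)e_{T-s}(V_\kappa)=\int_0^{g^*}\sum_{s\in\cJ_\lambda}e_{T-s}(V_\kappa)\,d\lambda,
\qquad\int_0^{g^*}r_\lambda\,d\lambda\le1.
\end{equation}
By Lemma~\ref{lem:geom}(a), a nonempty $\cJ_\lambda$ is an interval. So the inner sum runs over a window of length $r_\lambda$ that ends at $b_\lambda=T-\min\cJ_\lambda$. We always have $r_\lambda\le b_\lambda\le T$. If $\lambda>1/T$, then $b_\lambda\ge T/3$ by Lemma~\ref{lem:restart}(iii). Also $\norm{V_\kappa}^2\le\kappa$ by Lemma~\ref{lem:classic}. Lemma~\ref{lem:window} therefore gives
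\[
\sum_{s\in\cJ_\lambda}e_{T-s}(V_\kappa)\le Lr_\lambda+6M+12\sqrt{Mr_\lambda(L\ell_T+3\kappa/T)}+12\sqrt{M\kappa}\,\1_{\{\lambda\le1/T\}}.
\]
By Cauchy--Schwarz, $\int_0^{g^*}\sqrt{r_\lambda}\,d\lambda\le\sqrt{g^*}$. Hence the sum in \eqref{eq:layers} is at most
\[
L+6Mg^*+12\sqrt{Mg^*(L\ell_T+3\kappa/T)}+\frac{12\sqrt{M\kappa}}T.
\]
By Cauchy--Schwarz again and Lemma~\ref{lem:restart}(i), its expectation is at most
\[
L+CB_T+C\sqrt{B_T(L\ell_T+K/T)}.
\]
Finally, $K/T=L+M/T\le L\ell_T+B_T$. Adding \eqref{eq:first} proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The algorithm uses neither $L$ nor $M$, so the bound can be optimized over the comparator. In particular,
\[
\limsup_{n\to\infty}\E\cR(u_{n+1})\le\inf_v\E(1-yv^\top x)_+
\]
whenever the right side is below $2/3$. This holds although the step size does not decay and the weights need not converge.
\end{remark}

\begin{corollary}[Training with replacement]\label{cor:multi}
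Suppose that Assumption~\ref{ass:comp} holds with $L\le1/2$. After $T$ steps with replacement and a constant step size,
\[
\E\cR(u_{T+1})\le L+C\Big(\sqrt{LB_T\ell_T}+B_T+\frac{M+LT}n\Big).
\]
\end{corollary}

\begin{proof}
Let $L_S$ be the empirical hinge risk of $v$. By Lemma~\ref{lem:classic} and Chebyshev's inequality, $\E L_S\le L$ and $\Pr\{L_S\ge2/3\}\le36\sqrt M/n$. Regard $\psi(L)=\sqrt{LB_T\ell_T}+B_T$ as a function of $L$. It is nondecreasing. Multiplying $L$ by $s\ge1$ multiplies $B_T$ by at most $\sqrt s$ and $\ell_T$ by at most $2\sqrt s$, so $\psi(sL)\le2s\psi(L)$. For $L>0$ this gives $\psi(L_S)\le2(1+L_S/L)\psi(L)$ and $\E\psi(L_S)\le4\psi(L)$. For $L=0$ the last bound is immediate.

Theorem~\ref{thm:main}, applied to the empirical distribution on $\{L_S<2/3\}$, now yields
\[
\E\cR_S(u_{T+1})\le L+C\psi(L)+36\sqrt M/n.
\]
Conclude with Corollary~\ref{cor:gen} and $\E N_T\le M+2LT$.
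\end{proof}

\section{Last-iterate misclassification error under separability}\label{sec:sep}
For separable data the number of updates is bounded, and a direct argument gives explicit constants.

\begin{theorem}[Margin bounds for the last network]\label{thm:sep}
Suppose that the data are separable with margin $\gamma$ and that the step size is constant. One-pass STE satisfies
\[
\E\cR(u_{n+1})\le\frac{R^3}{\gamma^3n}.
\]
After $T$ steps with replacement,
\[
\E\cR(u_{T+1})\le\frac{2R^2}{\gamma^2n}+\frac{R^3}{\gamma^3T}.
\]
In particular, the latter error is at most $3R^2/(\gamma^2n)$ for every $T\ge nR/\gamma$.
\end{theorem}

\begin{proof}
Let $M=R^2/\gamma^2$. We claim that $\E\beta_{T+1}\le M^{3/2}/T$ for every i.i.d.\ sequence with margin $\gamma$. We may assume $T\ge M^{3/2}$. Then $T+1-M\ge T+1-T^{2/3}\ge T/2$, because $T/4+T/4+1\ge T^{2/3}$ by the inequality of arithmetic and geometric means. There are at most $M$ updates by Lemma~\ref{lem:classic}. The first part of Proposition~\ref{prop:rep} and Lemma~\ref{lem:geom}(c) give
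\[
\E\beta_{T+1}=\sum_{k=1}^{\lfloor M\rfloor}\Pr\{\tau_k=T+1\}
\le\frac M2\sqrt{\frac{M}{(T+1)(T+1-M)}}\le\frac{M^{3/2}}T.
\]
Taking $T=n$ proves the first bound. For the second, apply the claim to the empirical distribution, and use Corollary~\ref{cor:gen} with $N_T\le M$.
\end{proof}

\begin{remark}[Nonzero initialization]
Theorem~\ref{thm:sep} extends to any fixed $W_1$ with $\max_j\norm{w_{j,1}}\le D$. The error is then $\Pr\{yf_W(x)\le0\}$, and $R^2$ is replaced by $R^2+2\sqrt m\,RD/\eta$ in the bounds. Indeed, write $w_{j,t}=w_{j,1}+a_ju_t/\sqrt m$ with $u_1=0$. By saturation, an update requires $y_tu_t^\top x_t\le\sqrt m\,RD$. After $N$ updates we thus have
\[
(\eta\gamma N)^2\le\norm{u_t}^2\le N(\eta^2R^2+2\eta\sqrt m\,RD),
\]
which bounds $N$. Every error causes an update. The first part of Proposition~\ref{prop:rep} and the bound \eqref{eq:tv} use only that each step is a fixed function of the state and the example, and that the state changes only at updates. The proof is otherwise the same.
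\end{remark}

\section{Lower bounds}\label{sec:lower}
In the hard distributions, the network counts updates on a set of clock points. When the count reaches a chosen value, it misclassifies many frequent points at once. We first show that this moment can be placed just before the end of training with sufficient probability.

\begin{lemma}[Timing the count]\label{lem:clock}
Let $h,J,T$ be positive integers, let $0<q\le1/2$ and put $\Lambda=qT$. Suppose that $\Lambda$ exceeds a sufficiently large absolute constant, $J\ge4\Lambda$ and $h\sqrt\Lambda\le T$. Given a $\sigma$-field $\mathcal G$, let $G_1,\dots,G_J$ be independent geometric variables with parameters $q_i\in[q/2,2q]$, and put $\theta_k=1+G_1+\dots+G_k$. Suppose that the $G_i$ have a common unconditional mean and that $\Var\theta_k\le20k/q^2$ for all $k$. Then for each $\cE\in\mathcal G$ with $\Pr(\cE)\ge3/4$ there is $k\in\{1,\dots,J\}$ such that
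\[
\Pr(\cE\cap\{T-h<\theta_k\le T\})\ge c\,h\sqrt\Lambda/T.
\]
\end{lemma}

\begin{proof}
The common mean $\mu$ lies in $[1/(2q),2/q]$, so $T/\mu\in[\Lambda/2,2\Lambda]$. Put $k_-=\lfloor T/\mu-60\sqrt\Lambda\rfloor$ and $k_+=\lceil T/\mu+60\sqrt\Lambda\rceil$. For large $\Lambda$ we have $1\le k_-<k_+\le4\Lambda$. Since $1\le h\le\sqrt\Lambda/q$,
\[
\E\theta_{k_-}\le T-h-28\sqrt\Lambda/q,\qquad \E\theta_{k_+}\ge T+30\sqrt\Lambda/q.
\]
Both standard deviations are at most $9\sqrt\Lambda/q$. By Chebyshev's inequality, for each integer $t\in(T-h,T]$ the event $\cE\cap\{\theta_{k_-}<t\le\theta_{k_+}\}$ has probability at least $1/2$. By memorylessness, given this event, one of the $\theta_k$ with $k_-<k\le k_+$ equals $t$ with probability at least $q/2$. Summing over $t$ gives
\[
\sum_{k_-<k\le k_+}\Pr(\cE\cap\{T-h<\theta_k\le T\})\ge hq/4.
\]
The sum has at most $120\sqrt\Lambda+2$ terms, and $q/\sqrt\Lambda=\sqrt\Lambda/T$.
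\end{proof}

\begin{theorem}[Lower bounds for the last network]\label{thm:lower}
There are absolute constants $c,M_0>0$ such that the following holds for all $M\ge M_0$ and every constant step size.
\begin{enumerate}
\item[(a)] Let $0\le L\le1/2$ and $B_n\le1$. In a suitable dimension there is a distribution satisfying Assumption~\ref{ass:comp} for which one-pass STE has
\[
\E\cR(u_{n+1})\ge L+cB_n.
\]
\item[(b)] Let $n\ge M$ and $T\ge M^2$. In dimension at most $M$ there is a distribution with margin $\gamma=R/\sqrt M$ for which $T$ steps with replacement give
\[
\E\cR(u_{T+1})\ge c\Big(\frac{R^2}{\gamma^2n}+\frac{R^3}{\gamma^3T}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to specify the law of $\xi$; we may then take $y$ to be an independent sign and $x=Ry\xi$. Put $h=\lfloor M/10\rfloor$. In part (a), put $T=n$.

\emph{The construction.}
Fix integers $r\ge1$ and $1\le k\le J$, and $q>0$ with $(r+J)q/r\le1/2$. The support consists of clock points $\chi_1,\dots,\chi_{r+J}$ of mass $q/r$ each, targets $\zeta_1,\dots,\zeta_{2h}$ of mass $1/(8h)$ each, and an anchor $\alpha$. The anchor has the remaining mass, which is at least $1/4$. All points are unit vectors, and the inner products between distinct points are
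\begin{gather*}
\ip{\chi_i}{\chi_j}=\ip{\chi_i}{\zeta_j}=-\delta,\qquad\ip{\zeta_i}{\zeta_j}=0,\\
\ip\alpha{\chi_i}=\delta\big(i-r-\tfrac12\big),\qquad\ip\alpha{\zeta_j}=\delta\big(k-\tfrac12\big).
\end{gather*}
Choose $\delta>0$ so that the absolute values of the off-diagonal entries in each row of this Gram matrix $\Sigma$ sum to at most $1/2$. Then $\Sigma\succeq I/2$, so the vectors exist. For any set of $s$ support points, there is a vector $v$ with inner product $1$ on that set and $0$ on the other points, and with
\begin{equation}\label{eq:v}
\norm v^2\le2s.
\end{equation}
Indeed, the solution in the span has squared norm $\mathbf b^\top\Sigma^{-1}\mathbf b$, where $\mathbf b$ is the indicator of the set.

Call a point \emph{used} once it has caused an update. If $X_t$ is a sum of distinct support points, each of them has inner product at least $1/2$ with $X_t$. By induction, no point is used twice. Call an update on a clock point a \emph{tick}.

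Suppose that the first example is $\alpha$. After $j$ ticks, each unused target has inner product $\delta(k-\frac12-j)$ with the iterate. The targets are therefore correct before the $k$th tick, and all unused targets are wrong after it. For $j<k$, an unused $\chi_i$ has inner product $\delta(i-r-\frac12-j)$, so it is wrong exactly when $i\le r+j$. The $j$ used clock points also have indices in this range. Thus exactly $r$ clock points, of total mass $q$, are wrong at each step until the $k$th tick.

If that tick occurs at a time in $(T-h,T]$, then fewer than $h$ targets are used by time $T$. In this case $X_T$ misclassifies targets of total mass at least $1/8$.

\emph{Proof of (a).}
In one-pass training, given that the first example is $\alpha$, the $k$th tick occurs at time $1+G_1+\dots+G_k$ with independent geometric variables of parameter $q$. When Lemma~\ref{lem:clock} applies, we choose $k$ by that lemma, with $\cE$ the sure event. The expected error on the targets is then at least $ch\sqrt{qn}/n$.

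If $Ln\le M$, take $r=J=h$ and $q=h/(4n)$. The conditions of the lemma hold because $n\ge M^{3/2}$ and $M\ge M_0$. There are $4h+1$ points, so \eqref{eq:v} gives a comparator with zero hinge risk and $\norm v^2\le8h+2\le M$. The error is at least $cM^{3/2}/n$. Since $L\le M/n$ and $B_n\le\sqrt2M^{3/2}/n$, this proves the claim for large $M_0$.

If $Ln>M$, take $J=\lceil4Ln\rceil$, any $r\ge J$, and $q=Lr/(r+J)$. The clock points have total mass $L$. Applying \eqref{eq:v} to the anchor and the targets gives a comparator with hinge risk $L$ and $\norm v^2\le4h+2\le M$. We have $qn\in[Ln/2,Ln]$ and $h\sqrt{qn}\le nB_n\le n$, so the lemma applies. The expected error on the targets is at least $cB_n$, with $c$ independent of $r$. In addition, a point $\chi_i$ with $i\le r$ has negative inner product with every other support point. It is therefore wrong as long as it is unused, whatever the first example was. These points contribute error at least $L(r-n)/(r+J)$. Taking $r$ large proves (a).

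\emph{Proof of (b).}
The term $M/n$ is standard. Take $h+1$ unit vectors with pairwise inner products $-1/(2h)$, and give mass $1/(2n)$ to each of $h$ of them. As in \eqref{eq:v}, the margin condition holds. Each light point is absent from $S$ with probability at least $1/2$ and is then misclassified. The error is at least $h/(4n)$. This proves (b) if $T\ge n\sqrt M$.

Now let $T<n\sqrt M$. It suffices to obtain error $cM^{3/2}/T$. Use the construction with $r=1$, $J=h$ and $q=h/(4T)$. The clock mass $(h+1)q$ is at most $1/2$ because $T\ge M^2$. There are $3h+2$ points, so \eqref{eq:v} gives the margin condition.

Let $\hat q_i$ be the frequency of $\chi_i$ in $S$, and let $q_i$ be its projection onto $[q/2,2q]$. Let $\cE$ be the event that $\hat q_i=q_i$ for all $i\le J$ and that $\alpha$ has frequency at least $1/8$. Since $nq\ge h/(4\sqrt M)\ge c\sqrt M$, Chernoff bounds give, for large $M_0$,
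\[
\Pr(\cE^c)\le2he^{-nq/8}+e^{-n/32}\le1/4.
\]
Given $S$, let $G_i$ be independent geometric variables with parameters $q_i$, and define $\theta_k$ as in Lemma~\ref{lem:clock}. Because $r=1$, the $i$th tick is an update on $\chi_i$. So, given a sample in $\cE$ and given that the first example is $\alpha$, the time of the $k$th tick has the conditional law of $\theta_k$.

The $G_i$ have a common mean by symmetry. Resampling one example of $S$ changes $\sum_{i\le k}1/q_i$ by at most $4/(nq^2)$, and changes it with probability at most $2kq$. The law of total variance and the Efron--Stein inequality \cite{boucheron2013} give
\[
\Var\theta_k\le\frac{4k}{q^2}+\frac n2\cdot2kq\Big(\frac4{nq^2}\Big)^2\le\frac{20k}{q^2},
\]
where we used $nq\ge1$. Lemma~\ref{lem:clock} applies with $\Lambda=h/4$. For the resulting $k$, the expected error is at least $\frac18\cdot\frac18\cdot ch\sqrt\Lambda/T$, which has order $M^{3/2}/T$.
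\end{proof}

\begin{remark}[Optimality under a margin]
Let $R^2/\gamma^2\ge M_0$. For $n\ge(R/\gamma)^3$, Theorems~\ref{thm:sep} and~\ref{thm:lower}(a) show that the worst-case error of the last one-pass network has order $R^3/(\gamma^3n)$. The bound of \cite[Theorem~6.2]{ying2026} for a random iterate thus fails for the last iterate, by a factor of exact order $R/\gamma$. For $T\ge n\ge(R/\gamma)^4$, the last network trained with replacement attains the minimax order $R^2/(\gamma^2n)$ \cite{hanneke2021} uniformly over distributions if and only if $T/n$ is at least of order $R/\gamma$.
\end{remark}

\begin{remark}[Optimality without a margin]
Put $s=Ln/M$, so that $L/B_n=s/\sqrt{M(1+s)}$ and $\ell_n=\log(e+s)$. If $s\le\sqrt M$, then $L\ell_n\le CB_n$. If $s\ge M^2$, then $B_n\ell_n\le CL$. In both ranges Theorem~\ref{thm:main} gives $O(L+B_n)$, matching Theorem~\ref{thm:lower}(a). In between, $\ell_n\le2\log(eM)$, so the two bounds differ by a factor $O(\sqrt{\log M})$. We do not know whether this factor is needed. The excess over $L$ is also not fully determined: we place it between the orders $B_n$ and $\sqrt{LB_n\ell_n}+B_n$.
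\end{remark}

\appendix
\section{Averaging the weights can fail}\label{app:average}
\begin{proposition}[Constant error of the averaged network]
For every $T\ge3$ there is a distribution with inputs in $\R^3$, separable with $R^2/\gamma^2=12$, such that $\E\cR(\bar u_T)\ge1/54$ for every constant step size. This holds for one-pass training with $n=T$, and for training with replacement with any $n\ge2$.
\end{proposition}

\begin{proof}
Put $\delta=1/(2T)$. Let $y=1$ and let $x$ be uniform on
\[
x^{(1)}=(1,\delta,0),\qquad x^{(2)}=(0,-1,1),\qquad x^{(3)}=(0,1,0).
\]
Here $R=\sqrt2$, and $(1,1,2)/\sqrt6$ has margin $1/\sqrt6$. In either scheme, the first two examples are $x^{(1)}$ and $x^{(2)}$ with probability at least $1/18$. On this event $u_2=\eta(1,\delta,0)$ and $u_3=\eta(1,\delta-1,1)$. The vector $u_3$ misclassifies only $x^{(3)}$. An update on that point gives $\eta(1,\delta,1)$, which classifies all three points correctly. So every iterate has second coordinate at most $\eta\delta$, and the second coordinate of $\bar u_T$ is at most $\eta(\delta-1/T)<0$. Hence $\bar u_T$ misclassifies $x^{(3)}$, which has mass $1/3$.
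\end{proof}

On the same distributions, Theorem~\ref{thm:sep} bounds the error of the last network by $O(1/n+1/T)$.

\small
\begin{thebibliography}{99}
\bibitem{attia2025}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren.
Fast last-iterate convergence of SGD in the smooth interpolation regime.
\emph{arXiv:2507.11274}, 2025.

\bibitem{bassily2020}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar.
Stability of stochastic gradient descent on nonsmooth convex losses.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{bengio2013}
Y.~Bengio, N.~L\'eonard, and A.~Courville.
Estimating or propagating gradients through stochastic neurons for conditional computation.
\emph{arXiv:1308.3432}, 2013.

\bibitem{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bousquet2002}
O.~Bousquet and A.~Elisseeff.
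Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{cesa2004}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

\bibitem{courbariaux2016}
M.~Courbariaux, I.~Hubara, D.~Soudry, R.~El-Yaniv, and Y.~Bengio.
Binarized neural networks.
\emph{arXiv:1602.02830}, 2016.

\bibitem{eamaz2026}
A.~Eamaz.
What does straight-through SGD converge to? Rounded activations and quantized weights.
\emph{arXiv:2612.41547}.

\bibitem{freund1999}
Y.~Freund and R.~E.~Schapire.
Large margin classification using the perceptron algorithm.
\emph{Machine Learning}, 37(3):277--296, 1999.

\bibitem{gentile2003}
C.~Gentile.
The robustness of the $p$-norm algorithms.
\emph{Machine Learning}, 53:265--299, 2003.

\bibitem{hanneke2021}
S.~Hanneke and A.~Kontorovich.
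Stable sample compression schemes: New applications and an optimal SVM margin bound.
In \emph{Proceedings of ALT}, pages 697--721, 2021.

\bibitem{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{Proceedings of ICML}, pages 1225--1234, 2016.

\bibitem{jeong2026}
H.~Jeong, J.~Xin, and P.~Yin.
Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization.
\emph{arXiv:2505.18113}, 2026.

\bibitem{keilson1971}
J.~Keilson and H.~Gerber.
Some results for discrete unimodality.
\emph{Journal of the American Statistical Association}, 66:386--389, 1971.

\bibitem{lei2020}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In \emph{Proceedings of ICML}, pages 5809--5819, 2020.

\bibitem{littlestone1989}
N.~Littlestone.
From on-line to batch learning.
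In \emph{Proceedings of COLT}, 1989.

\bibitem{long2021}
Z.~Long, P.~Yin, and J.~Xin.
Learning quantized neural nets by coarse gradient method for nonlinear classification.
\emph{Research in the Mathematical Sciences}, 8:48, 2021.

\bibitem{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{norris2017}
J.~Norris, Y.~Peres, and A.~Zhai.
Surprise probabilities in Markov chains.
\emph{Combinatorics, Probability and Computing}, 26, 2017. Numbering follows \emph{arXiv:1408.0822}.

\bibitem{novikoff1962}
A.~B.~J.~Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

\bibitem{constant2026}
Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes.
\emph{arXiv:2612.11644}, 2026.

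\bibitem{schliserman2026}
M.~Schliserman and T.~Koren.
Near-optimal last-iterate convergence of SGD in the smooth interpolation regime.
\emph{arXiv:2610.25469}, 2026.

\bibitem{shamir2013}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{Proceedings of ICML}, 2013.

\bibitem{vapnik1974}
V.~N.~Vapnik and A.~Ya.~Chervonenkis.
\emph{Theory of Pattern Recognition}. Nauka, Moscow, 1974.

\bibitem{yin2019}
P.~Yin, J.~Lyu, S.~Zhang, S.~Osher, Y.~Qi, and J.~Xin.
Understanding straight-through estimator in training activation quantized neural nets.
In \emph{Proceedings of ICLR}, 2019.

\bibitem{ying2026}
Y.~Ying.
Stability and generalization of straight-through estimators for training two-layer quantized neural networks.
\emph{arXiv:2609.06430}, 2026.

\bibitem{zhang2004}
T.~Zhang.
Solving large scale linear prediction problems using stochastic gradient descent algorithms.
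In \emph{Proceedings of ICML}, 2004.
\end{thebibliography}
\end{document}
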